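# On Estimating Calibration Error for Almost Every Linear Head

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected calibration error (ECE) is the standard measure of whether a classifier's probabilities can be trusted, yet in the worst case no finite sample determines it. Existing guarantees for continuous outputs either assume that the unknown calibration function is regular or add fresh noise to every prediction. We show that neither is needed. Consider a classifier with $k+1$ classes whose last layer is perturbed once, slightly, and then frozen. Let its features have correlation dimension at least $s$, and let the labels be arbitrary. For $s>k$, the minimax error for estimating its ECE from $n$ samples is
$$n^{-\min\left\{\frac12,\ \frac{s-k}{s+k}\right\}+o(1)},$$
and it is of exact order $n^{-1/2}$ for $s>3k$. For $s\le k$, uniformly consistent estimation is impossible. With two classes, the usual binned estimator attains the optimal exponent. Above the threshold, ECE is also Hölder continuous in the weights and polynomially equivalent to smooth calibration error, outside a set of heads of small probability.

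## 1 Introduction

A classifier is calibrated if, among the inputs on which it makes a given prediction, the labels follow that prediction. ECE measures the average violation, and it is routinely reported for neural networks (Guo et al., 2017). Its theoretical standing is poor. For continuous outputs, binning can hide most of the error (Kumar et al., 2019), and no test separates zero ECE from large ECE over all distributions (Gupta et al., 2020; Lee et al., 2023). ECE is also discontinuous in the predictor, and it can be large for a predictor that is very close to a calibrated one (Błasiok et al., 2023).

These failures seem rare. Chidambaram et al. (2024) found that binned ECE closely tracks a continuous substitute on pretrained image classifiers, and they suggested that the pathologies may be avoidable in practice. However, the available estimation theorems assume regularity of the very function being measured, or else change the predictor by discretizing or randomizing its outputs. This leaves a basic question open. When can the ECE of a deterministic classifier with continuous outputs be estimated with no assumption on the labels, and at what rate?

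We answer this question for typical weights in the last layer, which we call the head. A head is invariant under translations by its kernel, so its fibers are the orbits of a translation group, and its calibration function averages the labels over each orbit. The known hard instances align a rapidly oscillating labeling with these fibers. If the features have more dimensions than the logits, no labeling can be aligned with the fibers of more than a small fraction of heads. Averaging then produces the regularity that earlier work assumes. Moreover, moving the bias changes the predictions while leaving the fibers fixed, and this speeds up estimation.

Our contributions are the following.

1. For *canonical calibration*, we determine the minimax exponent for every number of classes and every feature dimension, and we locate the threshold below which estimation is impossible (Section 4).
2. For *class-wise and confidence calibration*, we prove that equal-width binning converges at a polynomial rate whenever $s>1$, whatever the number of classes (Section 5).
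3. We show that, for most heads, ECE is Hölder continuous and is bounded by a power of the smooth calibration error (Section 6).

## 2 Related Work

**Estimating ECE.** For a Lipschitz calibration function, binning has error $n^{-1/3}$ up to logarithms (Futami and Fujisawa, 2024); see also Wang (2026). Lee et al. (2023) give minimax testing rates under Hölder smoothness. These hypotheses restrict the labels, whereas ours restrict only the features. Berta et al. (2026) estimate calibration errors by fitting a recalibration map and scoring it on held-out data. The estimator in Theorem 1 is of that type.

**Modified Predictors and Metrics.** Chidambaram et al. (2024) and Ciosek et al. (2025; 2026) obtain regularity by adding independent noise to each output. Their guarantees of this kind concern a randomized predictor. We draw the noise once, as in smoothed analysis (Spielman and Teng, 2004), and estimate the ECE of the resulting deterministic network. Other work replaces ECE by smooth calibration error or the distance to calibration (Kakade and Foster, 2008; Błasiok et al., 2023).

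**Fibers and Projections.** Berman et al. (2026) decompose the ECE of an invariant classifier over fibers and orbits in order to bound its value. The regularity of typical projections goes back to Marstrand (1954). Our Proposition 1 is the Fourier argument of Kaufman (1968), and its Sobolev consequence is classical (see Peres and Schlag, 2000).

**Fast Rates and Lower Bounds.** Our use of the bias resembles the margin condition for plug-in classifiers (Audibert and Tsybakov, 2007), except that here the margin is proved. Theorem 2 uses moment matching in the manner of Lepski et al. (1999), and Theorem 3 adapts the random-labeling argument behind the known impossibility results.

## 3 Background

### 3.1 Calibration Errors

Let $X\in\mathbb R^d$ be the features and $Y\in\{0,\dots,k\}$ the label, with joint law $P$. Put $K=k+1$ and $\tilde X=(1,X)$, and let $e_y$ be the one-hot vector of $y$. A head is a matrix $W=(w,V)\in\mathbb R^{k\times(d+1)}$. It produces
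$$T=VX,\qquad S=T+w,$$
and predicts $g(S)$, where $g_y(t)=e^{t_y}/\sum_{i=0}^ke^{t_i}$ with $t_0=0$. We write $\sigma$ for the logistic function, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm.

All calibration errors are computed with $W$ held fixed. Let $c_y(t)=\mathbb P(Y=y\mid T=t)$, which depends on $V$ but not on $w$. Since $g$ is injective, the *canonical* calibration error is
$$\mathrm{ECE}(W)=\mathbb E\big\|\mathbb E[e_Y\mid g(S)]-g(S)\big\|_1=\sum_y\mathbb E\,|c_y(T)-g_y(T+w)|.\tag{1}$$

For a pair $U\in[0,1]$, $Z\in\{0,1\}$, let $\mathrm{CE}(U,Z)=\mathbb E\,|\mathbb E[Z\mid U]-U|$. Write $U_y=g_y(S)$ and $\hat Y=\arg\max_yU_y$. The *class-wise pairs* are $(U_y,\mathbb 1\{Y=y\})$, and the *confidence pair* is $(U_{\hat Y},\mathbb 1\{Y=\hat Y\})$. For $k=1$, the error (1) is twice the error of either class-wise pair.

The *smooth calibration error* is
$$\mathrm{smCE}(W)=\sup_{\phi}\sum_y\mathbb E\big[(\mathbb 1\{Y=y\}-U_y)\,\phi_y(g(S))\big],$$
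where each $\phi_y$ is a $1$-Lipschitz function from the simplex to $[-1,1]$. It never exceeds $\mathrm{ECE}(W)$.

### 3.2 Perturbed Heads and Feature Dimension

**Definition 1 (Perturbed Head).** Given a reference head $W_0=(w_0,V_0)$ and $\tau\in(0,1]$, the perturbed head is $W=W_0+\tau G$, where $G$ has independent standard normal entries and is independent of the data.

The reference head may depend on $P$ in any way. In particular, it may have been trained on a separate sample. Throughout, fix $B\ge1$ and $0<\rho\le1/5$.

**Assumption 1 (Boundedness).** $|X|\le1$ and $\|W_0\|\le B$.

**Assumption 2 (Dimension).** If $X'$ is an independent copy of $X$, then $\mathbb P(|X-X'|\le r)\le(r/\rho)^s$ for all $r>0$.

Assumption 2 is a quantitative lower bound on the correlation dimension (Grassberger and Procaccia, 1983). If it holds for $s$, it holds for every smaller positive exponent.

**Example 1.** Features with a bounded density on a compact $s$-dimensional $C^1$ submanifold satisfy Assumption 2 for some $\rho$. The labels may be any measurable function of the features, or may be noisy.

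The perturbation costs little. The Hessian of the cross-entropy in the logits has trace at most $1$, so the expected cross-entropy increases by at most $\tau^2$.

Constants $c,C>0$ depend only on $k,s,\rho,B$ and any auxiliary exponents. They never depend on $d,n,\tau,P$ or $W_0$. From now on, $\mathbb E$ and $\mathbb P$ also average over $G$ unless we condition on it.

Given $X$, the vector $S$ is Gaussian with mean of norm at most $\sqrt2B$ and covariance at most $2I$. Hence, for every $a>0$,
$$\mathbb E[e^{a|S|}\mid X]\le C_a.\tag{2}$$
The same bound holds for $T$ and $w$, and it remains true if $G$ is replaced by its orthogonal projection onto a fixed space of matrices.

### 3.3 Least Squares

We use a standard oracle inequality (Györfi et al., 2002, Theorems 9.4 and 11.4, combined as in the proof of Theorem 11.5).

**Fact 1.** Let $\mathcal C$ be a class of functions into $[0,1]$ whose subgraphs have VC dimension at most $D\ge1$. Let $Z\in[0,1]$ have regression function $f^*(t)=\mathbb E[Z\mid T=t]$. If $\hat f$ minimizes the empirical squared error over $\mathcal C$ to within $1/m$ on $m\ge2$ independent samples, then
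$$\mathbb E(\hat f(T)-f^*(T))^2\le2\inf_{f\in\mathcal C}\mathbb E(f(T)-f^*(T))^2+\frac{CD\log m}{m}.$$

## 4 Canonical Calibration

This section determines how well (1) can be estimated. We first isolate the two effects of the perturbation, then combine them into an upper bound, and then show that its exponent cannot be improved.

### 4.1 Estimation Problem

An estimator $\hat E$ receives $W$ and $n\ge4$ independent samples from $P$. The minimax risk is
$$\mathcal R_n(s,\tau)=\inf_{\hat E}\ \sup_{d,P,W_0}\ \mathbb E\,|\hat E-\mathrm{ECE}(W)|,$$
where the supremum is subject to Assumptions 1 and 2. For $s>k$ we write
$$\beta=\frac{s-k}2,\qquad\theta=\frac{s-k}{s+k}.$$

### 4.2 Two Effects of the Perturbation

Perturbing $V$ smooths the distribution of the logits within each class.

**Proposition 1.** Let $\hat p_y(\xi)=\mathbb E[\mathbb 1\{Y=y\}e^{i\xi\cdot T}\mid W]$. Then
$$\mathbb E|\hat p_y(\xi)|^2\le\min\{1,\ C(\tau|\xi|)^{-s}\}.$$
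If $s>k$, then almost surely the measure $\mathbb P(T\in\cdot\,,Y=y\mid W)$ has a density $p_y\in L^2(\mathbb R^k)$.

*Proof.* The bound by $1$ is immediate. Let $(X',Y')$ be an independent copy of $(X,Y)$. Integrating over $G$ first gives
$$\mathbb E|\hat p_y(\xi)|^2=\mathbb E\Big[\mathbb 1\{Y=Y'=y\}\,e^{i\xi\cdot V_0(X-X')}\,e^{-\tau^2|\xi|^2|X-X'|^2/2}\Big].$$
By Assumption 2, this is at most
$$\int_0^\infty\mathbb P\big(\tau|\xi||X-X'|\le z\big)\,ze^{-z^2/2}\,dz\le C(\tau|\xi|)^{-s}.$$
For $s>k$ the stated bound is integrable in $\xi$, so $\hat p_y\in L^2$ almost surely. Plancherel's theorem gives the density. ∎

Perturbing $w$ spreads out the prediction made on each fiber. To see this, let $\lambda_y(t)=\operatorname{logit}g_y(t)$, so that $|\lambda_y(t)|\le2|t|+\log k$. For $y\ge1$, let $v_y$ be the $y$th coordinate vector of $\mathbb R^k$ and put $a_y=1$. Let $v_0=-k^{-1/2}(1,\dots,1)$ and $a_0=k^{-1/2}$. Then
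$$\lambda_y(t+zv_y)=\lambda_y(t)+a_yz,\tag{3}$$
and this shift preserves the ratios between the probabilities of the classes other than $y$.

**Proposition 2.**

(a) If $\zeta\sim\mathcal N(\alpha,\varsigma^2)$ with $0<\varsigma\le2$, then $\sigma(\zeta)$ has density at most $Ce^{|\alpha|}/\varsigma$.

(b) For fixed $t$ and $y$, the variable $g_y(t+w)$ has density at most $Ce^{2|t|}/\tau$.

*Proof.* The density of $\sigma(\zeta)$ at $\sigma(z)$ is the density of $\zeta$ at $z$ multiplied by
$$J(z)=2+2\cosh z\le4e^{|\alpha|}e^{|z-\alpha|}.$$
Since $|x|-x^2/(2\varsigma^2)\le2$ for all $x$, part (a) follows.

For (b), condition on the component of $w-w_0$ orthogonal to $v_y$. By (3), $\lambda_y(t+w)$ is then Gaussian with standard deviation $a_y\tau$. By (2), its conditional mean $\alpha$ satisfies $\mathbb Ee^{|\alpha|}\le Ce^{2|t|}$. Apply (a) and average. ∎

### 4.3 Upper Bound

**Theorem 1.** Let $s>k$ and $\eta>0$. There is an estimator, using only the predictions, the labels and the bias $w$, such that under Assumptions 1 and 2
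$$\mathbb E\,|\hat E-\mathrm{ECE}(W)|\le C\tau^{-k-1}n^{-\theta+\eta}+3n^{-1/2}.$$

*Proof.* Set
$$R=1+\frac{\eta\log n}{4\sqrt k},\qquad N=\lceil\tau^{-1}n^{2/(s+k)}\rceil,\qquad\Omega=[-R,R)^k.$$
By (2) and Markov's inequality, $\mathbb P(T\notin\Omega)\le C/n$.

*The estimator.* Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies $\pi j/R$, where $j\in\mathbb Z^k$ and $|j|_\infty\le N$. For $A,A'\in\mathcal V$, define $[A/A']$ to be the ratio clipped to $[0,1]$ where $A'>0$, and $0$ elsewhere. Let $\mathcal C$ be the class of these functions.

On the first $\lfloor n/2\rfloor$ samples, regress $\mathbb 1\{Y=y\}$ on $T=S-w$ over $\mathcal C$ as in Fact 1, obtaining $\hat c_y$. Let $\hat E$ be the average, over the remaining samples, of
$$\sum_y\big(\mathbb 1\{Y=y\}-g_y(S)\big)\operatorname{sign}\big(\hat c_y(T)-g_y(S)\big).\tag{4}$$

*Approximation.* The $2R$-periodization $p_y^{\rm per}$ of $p_y$ has Fourier coefficients $(2R)^{-k}\hat p_y(-\pi j/R)$. Let $A_y\in\mathcal V$ be its partial Fourier sum. Cauchy–Schwarz, Parseval's identity and Proposition 1 give
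$$\mathbb E\|p_y^{\rm per}-A_y\|_{L^1(\Omega)}\le\Big(\sum_{|j|_\infty>N}\mathbb E|\hat p_y(\pi j/R)|^2\Big)^{1/2}\le C(R/\tau)^{s/2}N^{-\beta}.$$
Also, $\mathbb E\|p_y^{\rm per}-p_y\|_{L^1(\Omega)}\le\mathbb P(T\notin\Omega)$.

Put $p=\sum_yp_y$ and $A=\sum_yA_y$, so that $p_y=c_yp$. Wherever $p>0$,
$$p\,\big|c_y-[A_y/A]\big|\le2|p_y-A_y|+2|p-A|.$$
Indeed, if $A<p/2$, the left side is at most $p\le2|p-A|$. Otherwise, use $|c_y-A_y/A|\le(|A-p|+|p_y-A_y|)/A$ and $p/A\le2$. The squared error is at most the absolute error, so
$$\mathbb E\big([A_y/A](T)-c_y(T)\big)^2\le C(R/\tau)^{s/2}N^{-\beta}+C/n.$$

*Regression.* For $u\in[0,1)$, the inequality $[A/A'](t)>u$ holds exactly when $A'(t)>0$ and $A(t)-uA'(t)>0$. Both conditions are linear in $(A,A')$. The subgraphs of $\mathcal C$ therefore have VC dimension at most $C\dim\mathcal V\le CN^k$. Applying Fact 1 conditionally on $V$ yields
$$\mathbb E(\hat c_y(T)-c_y(T))^2\le C(R/\tau)^{s/2}N^{-\beta}+\frac{CN^k\log n}n\le C\tau^{-k}n^{-\theta+\eta/2}.\tag{5}$$

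*Bias.* Let $\bar E$ be the mean of (4) given $W$ and the first half of the sample. Put $\Delta_y=|\hat c_y(T)-c_y(T)|$. The sign in (4) can differ from that of $c_y(T)-g_y(S)$ only if $|c_y(T)-g_y(S)|\le\Delta_y$. Comparing with (1),
$$\mathbb E|\bar E-\mathrm{ECE}(W)|\le2\sum_y\mathbb E\Big[\Delta_y\,\mathbb 1\{|g_y(T+w)-c_y(T)|\le\Delta_y\}\Big].$$
The triple $(T,c_y(T),\Delta_y)$ is independent of $w$. On $\{T\in\Omega\}$, Proposition 2(b) bounds the conditional probability of the event by $C\tau^{-1}e^{2\sqrt kR}\Delta_y$. Since $e^{2\sqrt kR}\le Cn^{\eta/2}$, inequality (5) gives
$$\mathbb E|\bar E-\mathrm{ECE}(W)|\le C\tau^{-1}n^{\eta/2}\sum_y\mathbb E\Delta_y^2+C/n\le C\tau^{-k-1}n^{-\theta+\eta}.\tag{6}$$

Finally, (4) is bounded by $2$ in absolute value, so $\mathbb E|\hat E-\bar E|\le2/\sqrt{n/2}\le3n^{-1/2}$. ∎

For $s>3k$ and small $\eta$, the first term is $o(n^{-1/2})$. The error is then essentially that of a sample mean. The theorem also has a form that involves no perturbation.

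**Corollary 1.** Let $|X|\le1$, let Assumption 2 hold with $s>k$, and let $\eta>0$. There is an estimator, not depending on $P$, whose expected error at Lebesgue-almost every fixed head is $O(n^{-\theta+\eta}+n^{-1/2})$. The implied constant depends on the head and on $P$.

*Proof.* Take $W_0=0$ and $\tau=1$, so that the law of $W$ has the same null sets as Lebesgue measure. Use the estimator above with $\eta/2$ in place of $\eta$, and let $b_n(W)=\mathbb E[|\bar E-\mathrm{ECE}(W)|\mid W]$. By (6), the series $\sum_{j\ge2}2^{j(\theta-\eta)}b_{2^j}(W)$ has finite mean, so it is finite almost everywhere. Round the sample size down to a power of two. ∎

### 4.4 Lower Bounds

The bounds in this subsection hold even if the estimator sees the features and knows their distribution.

**Theorem 2.** Let $s>k$ and $\eta>0$. For all sufficiently large $n$ and all $\tau\in(0,1]$,
$$\mathcal R_n(s,\tau)\ge c\max\{n^{-\theta-\eta},\ n^{-1/2}\}.$$

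*Proof.* Let $d=\lceil s\rceil$, and fix an integer $L\ge1$.

*Two priors.* Choose $L+1$ positive points and one negative point in $[-1/K,1/K]$. No polynomial of degree at most $L$ agrees with $|z|$ on all of them. Some signed measure on these points therefore annihilates such polynomials but not $|z|$. Normalizing its positive and negative parts gives probability measures $\pi_0,\pi_1$ with the same first $L$ moments and
$$\Delta=\int|z|\,d\pi_1-\int|z|\,d\pi_0>0.$$
Put $r_0=\min\{1/11,\Delta/24\}$.

*The features.* Let
$$b=\frac{s+k}2-\frac k{L+1},\qquad N=\lceil n^{1/b}\rceil,\qquad\delta=\frac{r_0}{N\sqrt k}.$$
Place a $d$-dimensional ball of radius $\delta/8$ at each point $(\delta j,0)$, for $j\in\{0,\dots,N-1\}^k$. Call these balls *cells*, and let $\mu_1$ be uniform on their union. All cells lie in $\{|x|\le r_0\}$.

A ball of radius $r\ge\delta$ meets at most $C(r/\delta)^k$ cells. A ball of radius $r<\delta$ meets at most $C$ cells and contains at most a fraction $(8r/\delta)^d$ of each. Since $k<s\le d$, every ball of radius $r$ has $\mu_1$-mass at most $C_1N^{s-k}r^s$.

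Let $\mu_0$ be uniform on the ball of radius $1/4$ centered at $(3/4,0,\dots,0)$. Draw $X$ from $(1-\varepsilon)\mu_0+\varepsilon\mu_1$, where
$$\varepsilon=c_0N^{-\beta},\qquad c_0=\min\{1/4,\ C_1^{-1/2}\}.$$
Then
$$\mathbb P(|X-X'|\le r)\le(4r)^s+\varepsilon^2C_1N^{s-k}r^s\le(5r)^s,$$
so Assumption 2 holds.

*The labels.* Labels are uniform on the support of $\mu_0$. On cell $j$ they have distribution $g(0)+z_j(e_1-e_0)$. Under hypothesis $i\in\{0,1\}$, the $z_j$ are drawn independently from $\pi_i$. Nothing in this construction depends on $G$.

If no cell contains more than $L$ sample points, then the labels have the same conditional law under both hypotheses, because the moments match. The total variation distance between the two laws of the sample is thus at most
$$N^k(n\varepsilon N^{-k})^{L+1}\le c_0^{L+1}\le1/4.$$

*Separation.* Take $W_0=(0,\Pi)$, where $\Pi$ projects onto the first $k$ coordinates. Condition on any $G$ with $\|G\|\le r_0$. This event has positive probability, independent of $n$ and $\tau$.

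Logits from different cells are at distance at least $(1-r_0)\delta-(1+r_0)\delta/4>0$. On the cells $|S|\le3r_0$, whereas on the support of $\mu_0$ we have $|S|\ge1/2-\sqrt2r_0>3r_0$. Hence $S$ determines the cell or background ball that contains $X$. On the cells we also have $\|g(S)-g(0)\|_1\le2|S|\le\Delta/4$. It follows that
$$\Big|\mathrm{ECE}(W)-F(W)-2\varepsilon N^{-k}\sum_j|z_j|\Big|\le\varepsilon\Delta/4,$$
where the background contribution $F(W)$ does not depend on the $z_j$.

For large $n$, Chebyshev's inequality shows that under hypothesis $i$, with probability at least $7/8$, the ECE lies within $\varepsilon\Delta/2$ of $F(W)+2\varepsilon\int|z|\,d\pi_i$. These two centers are $2\varepsilon\Delta$ apart. The test that picks the center nearer to $\hat E$ has error probabilities summing to at least $3/4$. Therefore the two probabilities of $|\hat E-\mathrm{ECE}(W)|\ge\varepsilon\Delta/2$ sum to at least $1/2$. Averaging over $G$,
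$$\mathcal R_n(s,\tau)\ge\mathbb P(\|G\|\le r_0)\,\varepsilon\Delta/8\ge cn^{-\beta/b}.$$
Since $\beta/b\to\theta$ as $L\to\infty$, this proves the first bound.

*The parametric term.* Let $X$ be uniform on the unit ball of $\mathbb R^d$ and let $W_0=0$. Independently of $X$, let $Y=0$ with probability $a\in[\frac1{4K},\frac1{2K}]$ and $Y=1$ otherwise. If $\|G\|\le1/10$, then $g_0(S)>a$, and so
$$\mathrm{ECE}(W)=2\big(1-a-\mathbb E[g_1(S)\mid W]\big).$$
For a small constant $c$, two values of $a$ at distance $cn^{-1/2}$ give samples within total variation $1/4$, by Pinsker's inequality. The same testing argument completes the proof. ∎

Below the threshold, a typical fiber carries a single point, and no averaging takes place.

**Theorem 3.** Let $\mu$ be a non-atomic feature distribution such that almost every $V$ is injective on some Borel set of full $\mu$-measure. For every $W_0$ and $\tau$ there is $\Gamma_0>0$ such that, for every $n$, every estimator has worst-case risk at least $\Gamma_0$ over the laws $P$ with marginal $\mu$. In particular, $\inf_n\mathcal R_n(s,\tau)>0$ for $s\le k$.

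*Proof.* By injectivity, conditioning on $S$ is equivalent to conditioning on $X$. If $Y$ is uniform and independent of $X$, the ECE is
$$F(W)=\mathbb E\big[\|g(0)-g(S)\|_1\mid W\big]<2k/K.$$

Now split the feature space into $m$ sets of mass $1/m$, and give each set a single label, chosen uniformly and independently. Given $W$, the ECE is an average of $m$ independent variables in $[0,2]$, each with mean $2k/K$. It therefore converges in probability to $2k/K$ as $m\to\infty$.

The two laws of the sample agree unless two points fall in the same set, which has probability at most $n^2/m$. Letting $m\to\infty$ and using the triangle inequality gives the claim with $\Gamma_0=\frac12\mathbb E[2k/K-F(W)]$.

For the last statement, take $\mu$ uniform on the unit ball of $\mathbb R^k$. It satisfies Assumption 2 for $s\le k$, and $V$ is almost surely invertible. ∎

Barański et al. (2020) prove that the injectivity hypothesis holds whenever $\mu$ is concentrated on a Borel set of zero $k$-dimensional Hausdorff measure. Theorem 3 thus applies to *every* non-atomic distribution carried by a set of dimension less than $k$.

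**Example 2 (Exceptional Heads).** Some genericity is necessary in every dimension. Let $X$ be uniform on the unit ball of $\mathbb R^d$ with $d\ge k$, and fix a head whose matrix $V$ has rank $k$. Run the proof of Theorem 3 with sets that are unions of fibers of this head. It shows that the ECE of this head cannot be estimated uniformly over labelings. Under each of these labelings, Corollary 1 still applies to almost every other head when $d>k$.

## 5 Class-wise and Confidence Calibration

We now turn to the estimator used in practice. Here the conditioning variable is a scalar, and dimension $s>1$ suffices for any number of classes.

### 5.1 Binned Estimator

Let $M$ be a power of two, and let $\mathcal D_\ell$ be the partition of $[0,1)$ into intervals of length $\ell$. Given samples of a pair $(U,Z)$, define
$$\hat E_M=\sum_{I\in\mathcal D_{1/M}}\Big|\frac1n\sum_{i=1}^n(Z_i-U_i)\mathbb 1\{U_i\in I\}\Big|.$$
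Its population version is $E_M=\sum_{I\in\mathcal D_{1/M}}|m(I)|$, where $m$ is the signed measure $m(I)=\mathbb E[(Z-U)\mathbb 1\{U\in I\}\mid W]$.

### 5.2 Binning Bias

**Proposition 3.** Let $1<s<3$. For each class-wise pair and for the confidence pair, $E_M\le\mathrm{CE}(U,Z)$ and
$$\mathbb E[\mathrm{CE}(U,Z)-E_M]\le C\tau^{-s/2}M^{-(s-1)/2}.$$

*Proof.* The error $\mathrm{CE}(U,Z)$ is the total variation norm of $m$, so $E_M$ increases to it as $M\to\infty$. We may assume $M\ge1/\tau$, since otherwise the bound is trivial.

Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Since $|a|+|b|\le|a+b|+|a-b|$, splitting $I$ in half increases the binned error by at most $|\int\chi_I\,dm|$. Thus, summing over dyadic $\ell$,
$$\mathrm{CE}(U,Z)-E_M\le\sum_{\ell\le1/M}\ \sum_{I\in\mathcal D_\ell}\Big|\int\chi_I\,dm\Big|.\tag{7}$$

*Reduction to one Gaussian direction.* Fix $\ell$, and let $u_I$ be the left endpoint of $I$. Replacing $Z-U$ by $Z-u_I$ on $\{U\in I\}$ changes the inner sum in (7) by at most $\ell$. For the confidence pair, we also split the expectation according to the value $y$ of $\hat Y$, and treat each $y$ separately.

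Write $G=v_y\Gamma^\top+G^\perp$, where $\Gamma=G^\top v_y$ is a standard Gaussian vector independent of $G^\perp$. By (3),
$$\operatorname{logit}U_y=\alpha(X)+a_y\tau\,\Gamma\cdot\tilde X,\tag{8}$$
where the function $\alpha$ depends only on $G^\perp$. By (2), $\mathbb E[e^{a|\alpha(X)|}\mid X]\le C_a$ for every $a>0$.

The ratios between the other class probabilities do not depend on $\Gamma$. Up to ties of probability zero, the event $\hat Y=y$ is therefore $U_y>u^*(X)$, for a threshold $u^*$ that depends only on $G^\perp$. On $\{U_y\in I\}$, replace this event by $u_I\ge u^*(X)$. The two differ only if $|U_y-u^*(X)|\le\ell$. By Proposition 2(a), this has probability at most $C\ell/\tau$.

In both cases it remains to bound $\mathbb E\sum_I|b_I|$, where
$$b_I=\mathbb E[\omega_I(X,Y)\,\chi_I(U_y)\mid W]$$
and the weights $|\omega_I|\le1$ do not depend on $\Gamma$. Let $U_y'$ be the prediction at an independent point $X'$. Then
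$$\mathbb E\sum_Ib_I^2\le\mathbb E\sum_I\big|\mathbb E[\chi_I(U_y)\chi_I(U_y')\mid X,X',G^\perp]\big|.\tag{9}$$
The sum on the right is at most $1$. We next show that it is much smaller when $r=|X-X'|$ is large compared with $\ell/\tau$.

*Decorrelation.* Condition on $X,X',G^\perp$. The logits of $U_y$ and $U_y'$ are jointly Gaussian, with means $\alpha,\alpha'$ and some covariance $\Sigma$. The Gram matrix of $\tilde X,\tilde X'$ has trace at most $4$, and its determinant is at least $r^2$ by Lagrange's identity. The eigenvalues of $\Sigma$ hence lie in $[\varsigma^2,4]$, where $\varsigma=a_y\tau r/2\le1$.

Let $q$ be the joint density of the two logits, and let $\tilde q$ be the Gaussian density with the same mean and covariance $2\Sigma$. The function $q$ and its derivatives up to order two are bounded by $C\varsigma^{-2}\tilde q$.

At $(u,u')=(\sigma(t),\sigma(t'))$, the density of $(U_y,U_y')$ is $Q=q(t,t')J(t)J(t')$, where $J=2+2\cosh$. Since $\partial_u=J(t)\partial_t$ and $|J'|\le J$,
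$$|\partial_u\partial_{u'}Q|\le C\varsigma^{-2}J(t)^2J(t')^2\,\tilde q(t,t').$$
The antiderivative of $\chi_I$ is supported on $I$ and bounded by $\ell$. Integrating by parts in both variables bounds the sum in (9) by
$$\ell^2\sum_I\iint_{I\times I}|\partial_u\partial_{u'}Q|\le C\ell^3\varsigma^{-2}\int\sup_{t'}\,J(t)J(t')^2\,\tilde q(t,t')\,dt.$$

Now $J(t)J(t')^2\le C\sum e^{\pm t\pm2t'}$, where the sum is over the four choices of signs. Each function $e^{\pm t\pm2t'}\tilde q$ is a Gaussian density with covariance $2\Sigma$, multiplied by at most $Ce^{|\alpha|+2|\alpha'|}$. Under such a density, the conditional variance of $t'$ given $t$ is at least $\varsigma^2$. The last integral is therefore at most $Ce^{|\alpha|+2|\alpha'|}/\varsigma$.

Averaging over $G^\perp$, and then using Assumption 2 with $s<3$, gives
$$\mathbb E\sum_Ib_I^2\le C\,\mathbb E\min\Big\{1,\Big(\frac\ell{\tau r}\Big)^3\Big\}\le C\Big(\frac\ell\tau\Big)^s\int_0^1v^{-s/3}\,dv\le C\Big(\frac\ell\tau\Big)^s.$$
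By Cauchy–Schwarz, level $\ell$ contributes at most $C\tau^{-s/2}\ell^{(s-1)/2}+C\ell/\tau$ to the mean of (7). The first term dominates for $\ell\le\tau$. Summing over $\ell$ completes the proof. ∎

### 5.3 Estimation Error

**Theorem 4.** Let $1<s<3$ and $\eta>0$. For the confidence pair,
$$\mathbb E|\hat E_M-\mathrm{CE}(U,Z)|\le C\tau^{-s/2}M^{-(s-1)/2}+\sqrt{M/n}.$$
For each class-wise pair,
$$\mathbb E|\hat E_M-\mathrm{CE}(U,Z)|\le C\tau^{-s/2}M^{-(s-1)/2}+C\tau^{-1}Mn^{-1+\eta}+n^{-1/2}.$$

*Proof.* Let $\pi_I=\mathbb P(U\in I\mid W)$. Given $W$, the empirical version $\hat m(I)$ of $m(I)$ is unbiased and has variance at most $\pi_I/n$. Since $\sum_I\sqrt{\pi_I/n}\le\sqrt{M/n}$, the first claim follows from Proposition 3.

Now consider a class-wise pair. Changing one sample moves $\hat E_M$ by at most $2/n$, so the Efron–Stein inequality gives $\operatorname{Var}(\hat E_M\mid W)\le1/n$. Jensen's inequality gives $\mathbb E[\hat E_M\mid W]\ge E_M$, so Proposition 3 controls underestimation. It remains to control overestimation.

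Condition on $G^\perp$ and on all coordinates of $\Gamma$ in (8) except the first. Then $\operatorname{logit}U_y=H(X)+\zeta$, with $H$ fixed and $\zeta\sim\mathcal N(0,a_y^2\tau^2)$. Let $\nu$ be the law of $H(X)$. It is almost surely non-atomic, because $H(X)-H(X')$ is a nondegenerate Gaussian given $G^\perp$ and $X\ne X'$. Put
$$f(t)=\mathbb P(Y=y\mid H(X)=t)-\sigma(t+\zeta),$$
so that $\mathrm{CE}(U,Z)=\int|f|\,d\nu$. In the coordinate $t$, each bin is an interval of length at least $4/M$.

By the triangle inequality in $\mathbb R^2$, every bin with $\pi_I>0$ satisfies
$$\mathbb E[|\hat m(I)|\mid W]\le\sqrt{m(I)^2+\pi_I/n}\le\int_I\sqrt{f^2+(n\pi_I)^{-1}}\,d\nu.$$
Consequently,
$$\mathbb E[\hat E_M\mid W]-\mathrm{CE}(U,Z)\le\sum_I\int_I\min\Big\{\frac1{\sqrt{n\pi_I}},\ \frac1{n\pi_I|f|}\Big\}\,d\nu.\tag{10}$$

Bins with $n\pi_I<1$ contribute at most $M/n$ in total. On the other bins the integrand is at most $1$. With $R=1+\frac\eta2\log n$, their part in $\{|t|>R\}$ has mean at most $C/n$ by (2).

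For the rest, note that the bin containing $t$ contains $[t-1/M,t]$ or $[t,t+1/M]$. The integrand in (10) is thus at most
$$\Big(\frac2{1+n\nu[t-1/M,t]}+\frac2{1+n\nu[t,t+1/M]}\Big)\min\Big\{\sqrt n,\ \frac1{|f(t)|}\Big\}.$$
The first factor does not depend on $\zeta$. For $|t|\le R$, Proposition 2(a) bounds the mean of the second factor over $\zeta$ by $C\tau^{-1}e^R\log n$.

On any interval $[a,a']$ of length $1/M$, non-atomicity gives
$$\int_a^{a'}\frac{d\nu(t)}{1+n\nu[t,t+1/M]}\le\int_a^{a'}\frac{d\nu(t)}{1+n\nu[t,a']}\le\int_0^1\frac{dv}{1+nv}=\frac{\log(1+n)}n.$$
The other term is symmetric. Covering $[-R,R]$ by at most $3RM$ such intervals bounds the mean of the right side of (10) by $C\tau^{-1}Mn^{-1+\eta}$. ∎

For class-wise calibration, taking $M\asymp\tau^{-1}n^{2/(s+1)}$ gives error
$$C\tau^{-2}n^{-(s-1)/(s+1)+\eta}.$$
If $s\ge3$, we may apply this with an exponent just below $3$. Roughly $\sqrt n/\tau$ bins then give error $n^{-1/2+\eta}$ for any $\eta>0$. By Theorem 2, ordinary binning thus attains the optimal exponent in binary classification for every $s>1$.

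For confidence calibration with $1<s<3$, taking $M\asymp\tau^{-1}n^{1/s}$ gives error $C\tau^{-1/2}n^{-(s-1)/(2s)}$.

## 6 Continuity and Distance to Calibration

The same regularity addresses the other two objections to ECE from the introduction.

**Theorem 5.** Let $s>k$ and $0<\gamma<\beta/(\beta+1)$. Under Assumptions 1 and 2, there is a function $\Lambda$ of the head, with $\mathbb E\Lambda(W)\le C\tau^{-s/2}$, such that all heads $W,W'$ at which $\Lambda$ is finite satisfy
$$|\mathrm{ECE}(W)-\mathrm{ECE}(W')|\le\big(\Lambda(W)+\Lambda(W')\big)\|W-W'\|^\gamma$$
and
$$\mathrm{smCE}(W)\le\mathrm{ECE}(W)\le\Lambda(W)\,\mathrm{smCE}(W)^\gamma.$$

*Proof.* Choose $b\in(0,\beta)$ and $a>0$ with $b/(1+b)-2a\ge\gamma$. Let $H^b$ be the Sobolev space of order $b$, and put
$$\Lambda_0(W)=\sum_y\|p_y\|_{H^b}+\mathbb E[e^{|S|/a}\mid W]\ \ge1,$$
with value $\infty$ if the densities do not exist. Since $2b-s<-k$, Proposition 1 and (2) give $\mathbb E\Lambda_0\le C\tau^{-s/2}$.

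Let $h_y(t)=p_y(t-w)-g_y(t)p(t-w)$, so that $\mathrm{ECE}(W)=\sum_y\|h_y\|_1$. The function $g_y$ and all its derivatives are bounded, so multiplication by $g_y$ is bounded on $H^b$. Hence $\|h_y\|_{H^b}\le C\Lambda_0(W)$.

Given $\varepsilon\in(0,1)$, set $R=1+a\log(1/\varepsilon)$ and $\delta=\varepsilon^{1/(1+b)}$. Let $\kappa$ be a real even Schwartz function whose Fourier transform equals $1$ on the unit ball. Define
$$\varphi_y=\operatorname{sign}(h_y)\,\mathbb 1\{|t|\le R\},\qquad\psi_y=\varphi_y*\delta^{-k}\kappa(\cdot/\delta).$$
The function $\psi_y$ is bounded by $C$ and is $(C/\delta)$-Lipschitz. By Plancherel's theorem, every $f\in H^b$ satisfies
$$\Big|\int f\,(\varphi_y-\psi_y)\Big|\le C\delta^bR^{k/2}\|f\|_{H^b}\le C\varepsilon^\gamma\|f\|_{H^b}.\tag{11}$$
Markov's inequality gives $\mathbb P(|S|>R\mid W)\le\varepsilon\Lambda_0(W)$. Therefore
$$\mathrm{ECE}(W)\le\sum_y\mathbb E\big[(\mathbb 1\{Y=y\}-g_y(S))\,\psi_y(S)\mid W\big]+C\Lambda_0(W)\varepsilon^\gamma.\tag{12}$$

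Suppose first that $\|W-W'\|\le\varepsilon$. Keeping $\psi_y$ fixed and replacing $S$ by the logits of $W'$ changes the sum in (12) by at most $C\varepsilon/\delta\le C\varepsilon^\gamma$. By (11) and $|\varphi_y|\le1$, the new sum is at most $\mathrm{ECE}(W')+C\Lambda_0(W')\varepsilon^\gamma$. The same argument applies with $W$ and $W'$ exchanged.

Suppose next that $\mathrm{smCE}(W)\le\varepsilon$. For $|t|\le R$, every coordinate of $g(t)$ is at least $e^{-2R}/K$. Thus $\psi_y\circ g^{-1}$ is $(Ce^{2R}/\delta)$-Lipschitz on the image of this ball. Extend it to the simplex with the same Lipschitz constant and the same bound. The sum in (12) is then at most
$$Ce^{2R}\varepsilon/\delta+C\,\mathbb P(|S|>R\mid W)\le C\Lambda_0(W)\varepsilon^\gamma.$$

Take $\Lambda=C\Lambda_0$, and let $\varepsilon$ decrease to $\|W-W'\|$ or to $\mathrm{smCE}(W)$. If the relevant quantity is at least $1$, the claim follows from $\mathrm{ECE}\le2$. ∎

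By Markov's inequality, $\Lambda\le C\tau^{-s/2}/q$ outside a set of heads of probability $q$. For two classes, Błasiok et al. (2023) show that the distance to calibration lies between a constant multiple of smCE and the ECE. They also show that, in the worst case, predictions and labels determine this distance only up to a quadratic gap. When $s>3$, Theorem 5 allows $\gamma>1/2$, so typical heads have a smaller gap.

## 7 Limitations

Our guarantees concern the perturbed head, which must therefore be the one deployed. Example 2 shows that no such guarantee holds for a prescribed head. Assumption 2 involves no labels, but it concerns arbitrarily small scales and cannot be certified from a finite sample. The estimators need a lower bound on $s$.

The constants are free of the ambient dimension, but they grow at least exponentially with $k$ for canonical calibration, in line with the worst-case bound of Gopalan et al. (2024). They also grow exponentially with $B$. For $k<s\le3k$, we determine the exponent but leave a factor $n^{o(1)}$. We do not claim that the dependence on $\tau$, or the rate for confidence calibration, is optimal.

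## 8 Future Work

The hard distributions in Theorem 2 concentrate a small mass near a $k$-dimensional plane. Features with a bounded density on a manifold cannot do this, and may admit faster rates when $s<3k$. It would also be useful to know whether the randomness already present in training can replace the explicit perturbation, and whether confidence calibration admits the faster class-wise rate.

## 9 Discussion and Conclusions

For a typical head, the estimability of ECE is governed by how the dimension $s$ of the features compares with the number $k$ of free logits. When $s\le k$, the worst-case impossibility survives perturbation. When $s>k$, the fibers average out any labeling, and ECE can be estimated with optimal exponent $\min\{1/2,(s-k)/(s+k)\}$. Reported intrinsic dimensions of last-layer features are well above three (Ansuini et al., 2019). To the extent that these estimates reflect Assumption 2, our results explain why binned ECE behaves better in practice than its worst-case theory predicts.
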